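# Optimal Rates for Robust Policy Learning from Any Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a policy with small worst-case regret over mixtures of $k$ data sources from $n$ logged bandit observations. For every permutation-invariant set of mixture weights, we determine the optimal rate up to logarithmic factors. The excess regret is at most $\tilde O(\sqrt{v\mathfrak s/(\eta n)})$, where $v$ is the dimension of the policy class, $\mathfrak s$ is the skewness of the weights and $\eta$ is the overlap. There is no other dependence on $k$, which may exceed $n$. The rate is attained offline when the sizes of the data sets follow Zipf's law, and this imbalance is necessary. For capped weights over many sources we find the minimax rate for every list of data set sizes, and equal sizes give at best $n^{-1/4}$. We also prove that sequential data collection cannot improve the rate beyond logarithmic factors. In particular, minimax regret over $k$ sources needs order $kv/\epsilon^2$ observations, whereas worst-case loss is known to need only $\tilde O((v+k)/\epsilon^2)$ with randomized policies.

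## 1 INTRODUCTION

A treatment rule is often learned from data gathered at many hospitals, schools or markets, and then deployed in a population that combines them in unknown proportions. Carranza and Athey (2025) formalized this task as minimizing the worst-case regret over a set $\Lambda$ of mixtures of the sources. Their aim was a guarantee that improves with the total amount of data, moderated by how skewed the mixtures are.

Their bound meets this aim for a fixed number of sources, each with a growing sample. It contains the square root of the metric entropy of $\Lambda$, which is at least of order $\sqrt k$ even for some sets of constant skewness. With many small sources the bound is therefore vacuous, however large the total sample. They also left its optimality open. This raises a basic question: *can robustness across sources be obtained at a rate set by the total data, and what data are needed to obtain it?*

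We answer this question for known logging policies and every set $\Lambda$ that treats the sources symmetrically.

1. **The total-data rate is attainable for every $k$.** Draw sources at random and take about $n/(i\log n)$ observations from the $i$-th draw. A multilevel estimator then has excess regret $\tilde O(\sqrt{v\mathfrak s/(\eta n)})$. The same data serve every policy class and every symmetric $\Lambda$ (Theorem 1 and Corollary 1).
2. **The sizes of the data sets matter as much as their sum.** Suppose the target may be any $\alpha$-fraction of a large population of sources, with $\alpha\le1/4$, and the data sets have sizes $m_1\ge m_2\ge\cdots$. For every policy class, the minimax rate is, up to logarithms,
$$\sqrt{\frac{v}{\alpha\, n_{\rm eff}}},\qquad n_{\rm eff}=\min_{i\ge v/\alpha}\ i\cdot\max\{1,\eta m_i\}.$$
Equal sizes achieve only the square root of the optimal rate (Theorems 1 and 2).
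3. **Sequential sampling does not help.** The offline rate is optimal among all sequential designs (Theorem 3). The gains that such designs offer in multi-distribution learning disappear when loss is replaced by regret. They also disappear when the output must be deterministic (Theorem 4).

## 2 RELATED WORK

*Offline Policy Learning.* Root-$n$ regret for a single source was established by Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023). The closest work to ours is Carranza and Athey (2025), whose objective we adopt. It builds on the skewness bounds of Mohri et al. (2019) and the minimax regret criterion of Agarwal and Zhang (2022). Duchi and Namkoong (2021) and Mandal (2026) study robustness to reweighting individual units. Here entire sources are reweighted, and the value of a policy in each source is seen only through noise.

*Multi-Distribution Learning.* With sequential sampling (Haghtalab et al., 2022), a randomized classifier with near-optimal worst-case loss can be learned from $\tilde O((v+k)/\epsilon^2)$ observations (Zhang et al., 2024; see also Peng, 2024). Presampled data require order $kv/\epsilon^2$ (Awasthi et al., 2023). Zhang et al. (2024) proved the same lower bound for sequential learners that must return a member of the class. Larsen et al. (2024) showed that derandomization is computationally hard in general, but possible when the sources share a conditional label distribution. Theorem 4 gives a statistical obstruction for arbitrary deterministic outputs. Hanashiro et al. (2026) found a multiplicative penalty in $k$ under bounded label noise when each source's Bayes error is the benchmark. That is the nearest precedent for Theorem 3.

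*Nested Estimation.* Spreading a budget over geometric levels is the idea of multilevel Monte Carlo (Giles, 2008) and of Levin's work investment strategy (see Goldreich, 2014). It has been applied to nested tail risks (Giles and Haji-Ali, 2019) and to gradients of robust objectives (Levy et al., 2020). Functionals of a population of noisy means are studied by Vinayak et al. (2019) and Wang et al. (2022). We borrow the multilevel idea. Our contribution is a monotone version that needs no regularity of the population and holds uniformly over a policy class, with the right joint dependence on $v$ and $\Lambda$. Two of our lower bounds use the moment-matching method of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016).

## 3 PRELIMINARIES

### 3.1 Setting

There are $k$ sources, a context space $\mathcal X$ and a set $\mathcal A$ of $d\ge2$ actions. Source $s$ has a distribution $\mathcal D_s$ over a context $X$ and potential rewards $Y(a)\in[0,1]$, $a\in\mathcal A$. The policy class $\Pi$ contains at least two maps $\mathcal X\to\mathcal A$. We take it to be countable to avoid questions of measurability.

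The valid mixture weights form a nonempty subset $\Lambda$ of the simplex in $\mathbb R^k$. We assume that $\Lambda$ is *symmetric*, meaning closed under permutations of coordinates. Examples include the simplex, every $f$-divergence ball around the uniform weights, and the *capped* sets
$$\Lambda_\alpha=\{\lambda:\lambda_s\le1/(\alpha k)\text{ for all }s\},\qquad 1/k\le\alpha\le1.$$

Throughout, $n\ge2$ and $\mathcal L=\log(nd)$. The letters $c$ and $C$ denote positive universal constants.

### 3.2 Objective

**Definition 1 (Worst-Case and Excess Regret).** Let $Q_s(\pi)=\mathbb E_{\mathcal D_s}[Y(\pi(X))]$. Define
$$R_\Lambda(\pi)=\sup_{\lambda\in\Lambda}\sup_{\pi'\in\Pi}\sum_s\lambda_s\big(Q_s(\pi')-Q_s(\pi)\big),\qquad \mathcal E_\Lambda(\pi)=R_\Lambda(\pi)-\inf_{\pi'\in\Pi}R_\Lambda(\pi').$$

### 3.3 Data-Generating Processes

An observation from source $s$ is a triple $(X,A,Y(A))$. The context and potential rewards are drawn from $\mathcal D_s$, and the action is drawn from a logging policy $e_s(\cdot\mid X)$. We consider two ways of obtaining observations.

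- **Batch data.** Integer sizes $m_1\ge m_2\ge\cdots\ge0$ with $\sum_i m_i\le n$ are fixed in advance. Batch $i$ consists of $m_i$ independent observations from a source $S_i$. The $S_i$ are observed, independent and uniform on the $k$ sources.
- **Sequential designs.** At each of at most $n$ steps, the learner chooses a source using the past and its own randomness, and receives a fresh observation from it.

Batch data are a special case of a sequential design. In both cases the objective involves all $k$ sources, including any that were never sampled.

### 3.4 Data Assumptions

**Assumption 1.** In every source, the action is independent of the potential rewards given the context. The logging policies are known, and $e_s(a\mid x)\ge\eta$ for all $s,a,x$, where $0<\eta\le1/d$.

An *instance* is any collection $(\mathcal D_s,e_s)_{s\le k}$ that satisfies this assumption. No similarity between sources is required.

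## 4 APPROACH

### 4.1 Reduction to Tail Averages

Fix a pair $f=(\pi',\pi)$ of policies and write $\theta_s=Q_s(\pi')-Q_s(\pi)\in[-1,1]$. Let $F(u)$ be the fraction of sources with $\theta_s>u$. The *tail average* at level $\alpha$ is
$$C_\alpha(f)=\min_{t\in[-1,1]}\Psi(t),\qquad\Psi(t)=t+\frac1\alpha\int_t^1F(u)\,du. \tag{1}$$
It equals $\max_{\lambda\in\Lambda_\alpha}\langle\lambda,\theta\rangle$, and the minimum is attained at the smallest $t\ge-1$ with $F(t)\le\alpha$ (Rockafellar and Uryasev, 2002). In particular, $C_{j/k}$ is the mean of the $j$ largest $\theta_s$.

Let $\Lambda^\downarrow$ be the set of nonincreasing vectors in $\Lambda$. Put $\omega_j(\lambda)=j(\lambda_j-\lambda_{j+1})\ge0$, with $\lambda_{k+1}=0$. Symmetry, rearrangement and summation by parts give
$$R_\Lambda(\pi)=\sup_{\pi'\in\Pi}\ \sup_{\lambda\in\Lambda^\downarrow}\ \sum_{j=1}^k\omega_j(\lambda)\,C_{j/k}(\pi',\pi). \tag{2}$$
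This is a finite form of the representation of Kusuoka (2001). It reduces the problem to estimating tail averages.

### 4.2 Nested Lower Estimates

For an observation from source $s$, let $\Gamma(a)=Y(A)\mathbf 1\{A=a\}/e_s(a\mid X)$. Then $\Gamma(\pi'(X))-\Gamma(\pi(X))$ has mean $\theta_s$. Set
$$m_*=\lceil24\log(2n)/\eta\rceil,\qquad b_\ell=2^{-\ell/2},\qquad N_\ell=\#\{i:m_i\ge2^\ell m_*\}.$$
For a batch of size at least $2^\ell m_*$, let $\bar\theta_\ell$ be the mean of this score difference over its first $2^\ell m_*$ observations. Define $U_0=-1$ and, for $\ell\ge1$,
$$U_\ell=\text{the point of }[U_{\ell-1},\,U_{\ell-1}+2b_{\ell-1}]\text{ nearest to }\bar\theta_\ell-b_\ell. \tag{3}$$
This sequence is nondecreasing. With high probability it approaches $\theta_s$ from below.

### 4.3 Tail Average Estimator

Each increment is averaged over the batches large enough to compute it. Writing $U^i_\ell$ for the value in batch $i$, let
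$$\hat F_L(u)=\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\mathbf 1\{U^i_{\ell-1}\le u<U^i_\ell\}. \tag{4}$$
Let $H=13v\mathcal L$, with $v$ as in Definition 2 below. Let $L_\alpha$ be the largest $\ell\ge1$ with $\alpha N_\ell\ge H$, or $0$ if there is none. We define $\hat C_\alpha(f)$ by substituting $\hat F_{L_\alpha}$ for $F$ in (1).

## 5 ALGORITHM

**Algorithm 1 (Multilevel Minimax Regret).**

1. For every pair of policies and every batch, compute the sequence (3).
2. Compute $\hat C_{j/k}$ for $j=1,\dots,k$ from (4).
3. Define $\hat R_\Lambda$ by substituting $\hat C_{j/k}$ for $C_{j/k}$ in (2).
4. Return $\hat\pi_\Lambda\in\arg\min_{\pi\in\Pi}\hat R_\Lambda(\pi)$.

The objective depends on a policy only through its actions at the observed contexts, so the minimum exists. When the sizes can be chosen, we use the **Zipf design**
$$m_i=\Big\lfloor\frac{n}{i(1+\log n)}\Big\rfloor,\qquad i=1,2,\dots$$
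It uses at most $n$ observations and depends on nothing but $n$.

## 6 REGRET BOUNDS

Proofs are in Appendices A–C.

### 6.1 Complexity, Skewness and Batch Sizes

**Definition 2 (Natarajan Dimension).** The dimension $v$ of $\Pi$ is the largest number of contexts $x$, each with two distinct actions $a_0(x)$ and $a_1(x)$, on which $\Pi$ realizes every selection between the two actions. We assume that $v<\infty$. For two actions this is the VC dimension.

**Definition 3 (Concentration and Skewness).** Let $G_j=\sup_{\lambda\in\Lambda^\downarrow}(\lambda_1+\dots+\lambda_j)$ be the most weight that $j$ sources can carry. Let $\mathfrak s=k\sup_{\lambda\in\Lambda}\|\lambda\|_2^2$, and
$$\rho_n(\Lambda,v)=\max_{1\le j\le k}G_j\min\Big\{1,\sqrt{\frac{vk}{\eta jn}}\Big\}.$$

Here $\mathfrak s$ is the skewness of Mohri et al. (2019) relative to uniform weights. Appendix B.4 shows that $\rho_n\le\sqrt{v\mathfrak s/(\eta n)}$, with equality up to a factor $\sqrt{1+\log k}$ once $\eta n\ge vk$. For $\alpha=j/k$ we have $\rho_n(\Lambda_\alpha,v)=\min\{1,\sqrt{v/(\alpha\eta n)}\}$.

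**Definition 4 (Resolution).** For batch sizes $(m_i)$, let $\sigma_i=\max\{1,\eta m_i\}^{-1/2}$ and
$$\varepsilon(\alpha)=\max_{i\ge1}\ \sigma_i\min\Big\{1,\sqrt{\frac v{\alpha i}}\Big\}.$$
The maximum includes indices with $m_i=0$.

Since $\sigma_i$ is nondecreasing, $\varepsilon(\alpha)$ is within a factor $\sqrt2$ of the quantity $\sqrt{v/(\alpha n_{\rm eff})}$ from the introduction.

### 6.2 Upper Bounds

**Theorem 1 (Regret Bound for Any Batch Sizes).** For every $k$, every instance and every list of batch sizes, the following holds with probability at least $1-1/n$. Simultaneously for all symmetric $\Lambda$,
$$\mathcal E_\Lambda(\hat\pi_\Lambda)\le C\mathcal L^3\max_{1\le j\le k}G_j\,\varepsilon(j/k).$$
For $\Lambda=\Lambda_\alpha$ the maximum is at most $\varepsilon(\alpha)$.

**Corollary 1 (Total-Data Rate).** Under the Zipf design, with probability at least $1-1/n$, simultaneously for all symmetric $\Lambda$,
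$$\mathcal E_\Lambda(\hat\pi_\Lambda)\le C\mathcal L^{7/2}\rho_n(\Lambda,v)\le C\mathcal L^{7/2}\sqrt{\frac{v\,\mathfrak s}{\eta n}}.$$

Both results also hold in expectation, because $\mathcal E_\Lambda(\hat\pi_\Lambda)\le1$ and the bounds exceed $1/n$. The logarithmic factors do not involve $k$.

### 6.3 Lower Bound for Given Batch Sizes

**Theorem 2 (Sharpness for Every List of Sizes).** Fix any class $\Pi$, any $\alpha\in(0,1/4]$ and any batch sizes. For all sufficiently large $k$, every learner that uses these batches has an instance on which
$$\mathbb E\,\mathcal E_{\Lambda_\alpha}(\hat\pi)\ge c\,\varepsilon(\alpha)/\log^2n.$$
The learner need not return a member of $\Pi$.

Theorems 1 and 2 identify $\varepsilon(\alpha)$ as the minimax rate. For $N$ batches of equal size $m$,
$$\varepsilon(\alpha)\asymp\min\Big\{1,\frac1{\sqrt{\eta m}}+\sqrt{\frac v{\alpha N}}\Big\}\ge c\min\Big\{1,\Big(\frac v{\alpha\eta n}\Big)^{1/4}\Big\}.$$
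So no choice of $N$ and $m$ gives a root-$n$ rate. That rate requires $n_{\rm eff}$ to be of order $\eta n$ up to logarithms. This in turn requires $m_i\gtrsim n/i$ throughout the range $v/\alpha\le i\ll\eta n$, again up to logarithms. In this sense Zipf's law is necessary as well as sufficient.

### 6.4 Lower Bounds for Sequential Designs

Call policies $\pi_1,\dots,\pi_M$ *orthogonal* if, for some action $a$ and some context distribution, the functions $2\cdot\mathbf 1\{\pi_i(X)=a\}-1$ are pairwise orthogonal.

**Theorem 3 (Optimality Among All Designs).** Consider any learner with a sequential design of $n$ observations. Its output need not belong to $\Pi$.

(a) Let $\Lambda$ be symmetric and let $\Pi$ contain $M\ge2$ orthogonal policies. There is an instance with
$$\mathbb E\,\mathcal E_\Lambda(\hat\pi)\ge c\,\rho_n(\Lambda,\log M).$$
This holds even for randomized policies $\hat\pi$, and the instance has a policy in $\Pi$ that is optimal in every source.

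(b) Let $\Pi$ be any class with $v\ge2$, and let $\alpha=j/k$ with $1\le j\le k/2$. If $\hat\pi$ is a deterministic policy, there is an instance with
$$\mathbb E\,\mathcal E_{\Lambda_\alpha}(\hat\pi)\ge c\,\rho_n(\Lambda_\alpha,v)/\log^2v.$$

The $2^v$ rules that each follow one coordinate of $x\in\{\pm1\}^{2^v}$ are orthogonal and form a class of dimension $v$. Hence **$\rho_n(\Lambda,v)$ is the optimal rate over classes of dimension $v$, up to a factor $C\mathcal L^{7/2}$, for all $n$, $k$, $\eta$ and symmetric $\Lambda$.** Part (a) is equally sharp for decision trees of fixed depth with a fixed number of actions. On $p$ features they contain $p$ orthogonal policies and have $v=O(\log p)$.

On the simplex, excess regret $\epsilon$ thus costs $\tilde\Theta(kv/(\eta\epsilon^2))$ observations. The next result shows that for deterministic policies the product $kv$ remains even when regret is replaced by worst-case value.

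**Theorem 4 (Deterministic Worst-Case Value).** Let $k=2^b\ge8$ and $v\ge2b$. There is a class $\Pi$ of binary classifiers, of VC dimension at most $v$, with the following property. For every sequential learner that returns a deterministic classifier, not necessarily in $\Pi$, there are $k$ sources such that with probability at least $1/2$,
$$\max_{\pi\in\Pi}\min_sQ_s(\pi)-\min_sQ_s(\hat\pi)\ge c\min\Big\{\frac1b,\sqrt{\frac{kv}n}\Big\}.$$
Here $Q_s$ is classification accuracy, and labels are fully observed.

### 6.5 Proof Sketch

The increment at level $\ell$ has size $O(b_\ell)$. Because $U_\ell$ approaches $\theta_s$ from below, an increment enters the upper $\alpha$-tail only if its source belongs to that tail. Level $\ell$ therefore contributes an error of order $b_\ell\sqrt{H/(\alpha N_\ell)}$. Under the Zipf design $N_\ell$ is proportional to $b_\ell^2$, so all levels contribute equally. Thresholds far below the tail have larger errors, but positivity of the increments prevents them from lowering the minimum in (1) by much.

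For Theorem 2, we fix a rank $i$ and plant effects of size $\sigma_i$. Moment matching hides them from all batches of rank at least $i$, and the earlier batches are too few to reveal the best policy. For Theorems 3 and 4, we plant a signal in sources that the learner rarely visits. Detecting the signal is nearly as hard as learning it, so the learner gets no cue to change its design.

## 7 CONCLUSION

For symmetric mixture sets, robust policy learning is possible at the skewness-moderated rate of the total data, whatever the number of sources. With many sources, attaining that rate can require a few large data sets, many small ones, and every scale in between. Given such data, sequential collection offers at most a logarithmic improvement in the worst case.

## A AUXILIARY RESULTS

The first two lemmas are known. Lemma 1 follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

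**Lemma 1 (Relative deviations).** Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Suppose a class of sets cuts at most $K$ subsets out of any $2N$ points, and let $h\ge\log(8K/\beta)$. With probability at least $1-\beta$, every set $E$ in the class satisfies
$$|P_N(E)-P(E)|\le2\sqrt{P(E)h/N}+4h/N.$$

**Lemma 2 (Natarajan, 1989).** On any $N$ contexts, $\Pi$ realizes at most $(Nd^2)^v$ action vectors.

The remaining lemmas are versions of standard lower bound tools.

**Lemma 3 (Matching moments).** Let $D\ge1$ be an integer and let $z=1/(10D^2)$. There are finitely supported probability measures $\nu_0,\nu_1$ with equal moments up to order $D$ such that:

- $\nu_0$ is supported on $[-1,0]$, and $\nu_0(\{0\})\ge3/4$;
- $\nu_1$ is supported on $[-1,-z]\cup\{z\}$, with $\nu_1(\{z\})\ge3/4$ and $\nu_1([-1,-z])\ge1/15$.

*Proof.* Let $y_l=1+10l^2$ for $0\le l\le D$, and $w_l=\prod_{r\ne l}y_r/(y_r-y_l)$. Lagrange interpolation gives $\sum_lw_lp(y_l)=p(0)$ for every polynomial $p$ of degree at most $D$. We have
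$$w_0=\prod_{r=1}^D\Big(1+\frac1{10r^2}\Big)\in[1,1.2].$$
For $l\ge1$, the identity $\prod_{r\ne l}|r^2-l^2|=(D-l)!(D+l)!/2$ gives
$$w_l=(-1)^l\,\frac{2w_0}{y_l}\cdot\frac{(D!)^2}{(D-l)!(D+l)!}.$$
The last factor is at most $1$, and it is at least $1/2$ for $l=1$. So $W=\sum_{l\text{ odd}}|w_l|$ satisfies $1/11\le W\le0.24\,\pi^2/8<1/3$.

Consider the measure with mass $w_l$ at each $y_l$ with $l$ even. Compare it with the measure that has mass $1$ at $0$ and mass $|w_l|$ at each $y_l$ with $l$ odd. Both have total mass $1+W$, and their moments agree up to order $D$. Normalize them and apply the map $y\mapsto z(1-y)$, which sends $y_l$ to $-l^2/D^2$ and $0$ to $z$. ∎

**Lemma 4 (Mixtures of coins).** Draw $\phi$ from a prior on $[-\delta,\delta]$, where $\delta\le1$. Observe an independent binomial count $m$ of mean at most $\mu$, followed by $m$ independent signs of mean $\phi$. Suppose $a=\mu\delta^2\le1/2$. If two priors have equal moments up to order $D\ge0$, the resulting laws are within total variation distance $\sqrt{2a^{D+1}}$.

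*Proof.* Given $m$, the density of the signs relative to fair signs is $\sum_{I\subseteq[m]}\mathbb E[\phi^{|I|}]\prod_{i\in I}y_i$. By Cauchy–Schwarz and Parseval's identity, the squared distance given $m$ is at most $\sum_{r>D}\binom mr\delta^{2r}$. Now apply Jensen's inequality and $\mathbb E\binom mr\le\mu^r/r!$. ∎

**Lemma 5 (Orthogonal alternatives).** Let $M\ge2$, and let densities $p_1,\dots,p_M$ relative to $P_0$ satisfy $\mathbb E_0[p_ip_{i'}]=1+\kappa\mathbf 1\{i=i'\}$. Take $\lfloor T\rfloor$ independent observations, where $\kappa T\le0.01\log M$. Then each product density has second moment at most $M^{0.01}$. The uniform mixture of the product laws is within total variation distance $1/20$ of the null product law.

*Proof.* The second moment is $(1+\kappa)^{\lfloor T\rfloor}\le M^{0.01}$. The $\chi^2$ divergence of the mixture is at most $(M^{0.01}-1)/M\le0.01$, and total variation is at most $\frac12\sqrt{\chi^2}$. ∎

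When all sources in a set $J$ are identical, we may regard their observations as read in order from one infinite list, which we call the *tape*. Let $N_J$ be the number of entries that the learner reads.

**Lemma 6 (Sequential coupling).** Consider two priors on instances with the same logging policies. Under each, suppose the sources in $J$ are identical and independent of the other sources. Suppose also that the other sources have the same joint law under both priors.

If $\mathbb E_0N_J\le\beta T$ under the first prior, and the laws of the first $\lfloor T\rfloor$ tape entries are within total variation distance $\beta'$, then the two runs can be coupled so that, with probability at least $1-\beta-\beta'$, they coincide and $N_J\le T$.

*Proof.* Use the same internal randomness and the same observations outside $J$, and couple the first $\lfloor T\rfloor$ entries maximally. The conclusion holds unless these entries differ or the first run reads more than $T$ entries. Apply Markov's inequality. ∎

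## B BOUNDING WORST-CASE REGRET

### B.1 Bias of the Nested Estimates

Fix a pair $f$. For $\ell\le\log_2n$, let $F_\ell(u)=\mathbb P(U_\ell>u)$ for a sufficiently long batch from a uniformly random source. Put $\zeta=n^{-3}$.

**Lemma 7.** For all $u$, we have $F(u+2b_\ell)-\zeta\le F_\ell(u)\le F(u)+\zeta$.

*Proof.* Condition on the source $s$. The score difference has variance at most $2/\eta$ and lies within $2/\eta$ of its mean. Bernstein's inequality gives, for each $r\ge1$,
$$\mathbb P(|\bar\theta_r-\theta_s|>b_r)\le2e^{-\eta m_*/6}\le2(2n)^{-4}.$$
So with probability at least $1-\zeta$, none of these deviations occurs for $r\le\ell$.

On that event we claim that $\theta_s-2b_r\le U_r\le\theta_s$ for all $r\le\ell$. This holds for $r=0$. If it holds for $r-1$, then $\bar\theta_r-b_r\le\theta_s\le U_{r-1}+2b_{r-1}$. Hence $U_r=\max\{U_{r-1},\bar\theta_r-b_r\}$, which lies in $[\theta_s-2b_r,\theta_s]$. The lemma follows from the case $r=\ell$. ∎

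Since $U_0=-1$ and the sequence is nondecreasing, the expectations in (4) telescope:
$$\mathbb E\hat F_L(u)=F_L(u)\qquad\text{for }u\ge-1.$$

### B.2 Uniform Control of the Increments

For $-1\le t\le t'\le1$, let $g$ be the length of $[U_{\ell-1},U_\ell)\cap[t,t']$. Then $0\le g\le2b_{\ell-1}\le3b_\ell$.

The first $N_\ell$ batches, truncated to $2^\ell m_*$ observations, are independent and identically distributed. Let $P_\ell$ be their law and $\hat P_\ell$ their empirical measure.

**Lemma 8.** With probability at least $1-1/n$, for all $\ell\ge1$ with $N_\ell\ge1$, all pairs $f$ and all $t\le t'$,
$$|\hat P_\ell g-P_\ell g|\le3b_\ell\Big(2\sqrt{F_\ell(t)H/N_\ell}+4H/N_\ell\Big), \tag{5}$$
$$\hat P_\ell g\ge\tfrac12P_\ell g-18b_\ell H/N_\ell. \tag{6}$$

*Proof.* Fix $\ell$. For $y\ge0$, the set $\{g>y\}$ is either empty or equal to
$$\{U_\ell-U_{\ell-1}>y\}\cap\{U_\ell>t+y\}\cap\{U_{\ell-1}<t'-y\}.$$
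Any $2N_\ell$ truncated batches contain at most $2n$ contexts. By Lemma 2, the pairs $f$ produce at most $(2nd^2)^{2v}$ arrays of values $(U_{\ell-1},U_\ell)$ on them. For each array, the three thresholds produce at most $(2n+1)^3$ subsets. Moreover,
$$\log\big(8n^2(2nd^2)^{2v}(2n+1)^3\big)\le H.$$
So Lemma 1 applies to all the sets $\{g>y\}$, with $h=H$ and $\beta=n^{-2}$. Take a union bound over the at most $\log_2n$ levels.

Integrating over $y\in[0,3b_\ell]$ and using $P_\ell(g>y)\le F_\ell(t)$ gives (5). Since $2\sqrt{px}\le p/2+2x$, Lemma 1 also gives $\hat P_\ell(E)\ge P_\ell(E)/2-6H/N_\ell$. Integrating this gives (6). ∎

### B.3 Bounding the Tail Average Error

**Proposition 1.** On the event of Lemma 8, for all pairs $f$ and all $\alpha\in(0,1]$,
$$|\hat C_\alpha(f)-C_\alpha(f)|\le C\mathcal L^2\varepsilon(\alpha).$$

*Proof.* Write $L=L_\alpha$ and
$$w=b_L+\sum_{\ell=1}^Lb_\ell\sqrt{\frac H{\alpha N_\ell}}.$$
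We first show that the error is at most $41w$. If $L=0$, then $\hat C_\alpha=-1$ and $w=1$, so this is clear.

Suppose $L\ge1$. Then $\alpha\ge1/n$ and $b_L\ge n^{-1/2}$, so $\zeta\le\alpha b_L$. For $\ell\le L$ we also have $H/N_\ell\le\alpha\sqrt{H/(\alpha N_\ell)}$. Let $\hat\Psi$ be the function in (1) with $\hat F_L$ in place of $F$. Let $t_0$ be the smallest $t\ge-1$ with $F(t)\le2\alpha$.

*Thresholds $t\ge t_0$.* Lemma 7 gives $F_\ell(t)\le3\alpha$. Summing (5) over $\ell\le L$ with $t'=1$ yields
$$\Big|\int_t^1(\hat F_L-F_L)\Big|\le3(2\sqrt3+4)\,\alpha(w-b_L)\le23\alpha(w-b_L).$$
Lemma 7 also gives
$$\Big|\int_t^1(F_L-F)\Big|\le2b_LF(t)+2\zeta\le6\alpha b_L.$$
Hence $|\hat\Psi(t)-\Psi(t)|\le23w$.

*Thresholds $t<t_0$.* We have $F(u)>2\alpha$ for $-1\le u<t_0$. So Lemma 7 gives
$$\int_t^{t_0}F_L\ge2\alpha(t_0-t-2b_L)-2\zeta\ge2\alpha(t_0-t)-6\alpha b_L.$$
Summing (6) over $\ell\le L$ with $t'=t_0$ yields
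$$\int_t^{t_0}\hat F_L\ge\alpha(t_0-t)-18\alpha w.$$
Hence $\hat\Psi(t)\ge\hat\Psi(t_0)-18w$.

The function $\Psi$ has a minimizer in $[t_0,1]$. The two cases therefore give
$$C_\alpha-41w\le\hat C_\alpha\le C_\alpha+23w.$$

*Comparing $w$ with $\varepsilon(\alpha)$.* For $\ell\ge1$ put $i=N_\ell+1$. Then $m_i<2^\ell m_*$ and $\eta m_*\le25\mathcal L$, so $b_\ell\le5\sqrt{\mathcal L}\,\sigma_i$.

If $\ell\le L$, then $i\le2N_\ell$ and $\alpha i\ge v$. Therefore
$$b_\ell\sqrt{\frac H{\alpha N_\ell}}\le5\sqrt{26}\,\mathcal L\,\sigma_i\sqrt{\frac v{\alpha i}}\le26\mathcal L\,\varepsilon(\alpha).$$
If $\ell=L+1$, then $\alpha i\le2H$, so $\varepsilon(\alpha)\ge\sigma_i/\sqrt{26\mathcal L}$. Therefore
$$b_L=\sqrt2\,b_{L+1}\le37\mathcal L\,\varepsilon(\alpha).$$
Since $L\le\log_2n$, we obtain $w\le C\mathcal L^2\varepsilon(\alpha)$. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Work on the event of Lemma 8, which does not depend on $\Lambda$. Let $r=\max_jG_j\,\varepsilon(j/k)$. For $\lambda\in\Lambda^\downarrow$ and $J\le k$,
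$$\sum_{j\le J}\omega_j(\lambda)=\sum_{j\le J}\lambda_j-J\lambda_{J+1}\le G_J.$$
We use this to bound $\sum_j\omega_j(\lambda)\,\varepsilon(j/k)$.

If $j\le k/(n+1)$, then $\varepsilon(j/k)=1$, as the index $i=n+1$ shows. These terms together contribute at most $r$.

The other indices split into $O(\log n)$ ranges of the form $J\le j<2J$. Since $\varepsilon$ is nonincreasing, each range contributes at most
$$G_{\min\{2J,k\}}\,\varepsilon(J/k)\le2G_J\,\varepsilon(J/k)\le2r.$$
Equation (2) and Proposition 1 now give $\sup_{\pi\in\Pi}|\hat R_\Lambda(\pi)-R_\Lambda(\pi)|\le C\mathcal L^3r$. The excess regret of the minimizer of $\hat R_\Lambda$ is at most twice this supremum.

For $\Lambda_\alpha$ we have $G_j=\min\{1,j/(\alpha k)\}$. Also $\varepsilon(\alpha')\le\max\{1,\sqrt{\alpha/\alpha'}\}\,\varepsilon(\alpha)$ for every $\alpha'$. Hence $r\le\varepsilon(\alpha)$. ∎

*Proof of Corollary 1.* Under the Zipf design,
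$$\sigma_i^2\le\frac2{\eta(m_i+1)}\le\frac{2i(1+\log n)}{\eta n}.$$
So $\varepsilon(\alpha)\le\min\{1,\sqrt{2v(1+\log n)/(\alpha\eta n)}\}$, and Theorem 1 gives the first inequality. Cauchy–Schwarz gives $kG_j^2/j\le\mathfrak s$, which proves the second. ∎

For the converse comparison in Section 6.1, let $g^2=\max_jkG_j^2/j$. If $\eta n\ge vk$, then $\rho_n=g\sqrt{v/(\eta n)}$. Every $\lambda\in\Lambda^\downarrow$ has $\lambda_j\le G_j/j$, so $\mathfrak s\le g^2\sum_{j\le k}1/j\le g^2(1+\log k)$.

## C LOWER BOUNDS

The instances in Sections C.1–C.3 share one form. Each context $x$ has a distinguished action $a_1(x)$, which is logged with probability $\eta$. The other actions share the remaining probability equally.

The distinguished action has a Bernoulli reward with mean $(1+\phi)/2$, where $\phi\in[-1,1]$ may depend on the source and the context. Every other action has a Bernoulli reward with mean $1/2$.

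For a policy $\pi$, put $h_\pi(x)=1$ if $\pi(x)=a_1(x)$ and $h_\pi(x)=-1$ otherwise.

### C.1 Proof of Theorem 2

**Construction.** Take $v$ contexts as in Definition 2, and let $i$ attain the maximum in $\varepsilon(\alpha)$. Set
$$\delta=\frac{\sigma_i}4,\qquad\gamma=\frac18\min\Big\{1,\sqrt{\frac v{\alpha i}}\Big\},\qquad D=\lceil\log_2(4n)\rceil.$$
Take $z,\nu_0,\nu_1$ from Lemma 3. Given $\tau\in\{\pm1\}^v$, generate the $k$ sources independently as follows.

1. Draw one of the $v$ contexts $x$ uniformly, and draw a fair sign $\chi$.
2. Draw $B\in\{0,1\}$ with mean $\frac\alpha2(1+\gamma\chi\tau_x)$, and then draw $\xi\sim\nu_B$.
3. Give the source the constant context $x$ and the parameter $\phi=\chi\delta(1+\xi)$.

There are finitely many source types and finitely many vectors $h_\pi$. As $k\to\infty$, the type frequencies converge almost surely. By (1), the worst-case regrets then converge uniformly over policies. The probability that two nonempty batches share a source also tends to zero.

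It therefore suffices to bound the Bayes risk for uniform $\tau$ in the limiting model. In that model the batches have independent types, and tail averages are computed under the type distribution.

**Regret.** Write $h=h_\pi$. A comparator gains at most $(-h_x\phi/2)_+$ in a source with context $x$. The comparator with sign vector $-h$, which exists in $\Pi$, gains exactly $-h_x\phi/2$.

This gain is at least $\delta/2$ when $\chi=-h_x$ and $\xi\ge0$. That event has probability at least $3/8>\alpha$, so this comparator maximizes the tail average.

The gain exceeds $\delta/2$ only when $\chi=-h_x$ and $\xi=z$, in which case it equals $\delta(1+z)/2$. That event has probability
$$\frac\alpha4\,\nu_1(\{z\})\Big(1-\frac\gamma v\sum_xh_x\tau_x\Big)\le\alpha.$$
Consequently
$$R_{\Lambda_\alpha}(\pi)=\frac\delta2+\frac{\delta z\,\nu_1(\{z\})}8\Big(1-\frac\gamma v\sum_xh_x\tau_x\Big).$$
The minimum is attained at $h=\tau$, and so
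$$\mathcal E_{\Lambda_\alpha}(\pi)\ge\frac{3\delta z\gamma}{16}\cdot\frac{\#\{x:h_x\ne\tau_x\}}v. \tag{7}$$

**Information.** Flip one coordinate $\tau_x$. For each of the first $i-1$ batches, reveal its context, $\chi$ and $B$. Given these variables, the law of the batch does not depend on $\tau$.

The flip matters only if the context is $x$. In that case it changes the mean of $B$ by $\alpha\gamma$, and both Bernoulli variances are at least $\alpha/8$. The Kullback–Leibler divergence of these batches is thus at most $8i\alpha\gamma^2/v\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For each later batch, condition on its context and $\chi$. The first $D$ moments of $\phi$ do not depend on $\tau$. We have $|\phi|\le2\delta$, and the number of observations of the distinguished action is binomial with mean at most $\eta m_i$. Since $\eta m_i(2\delta)^2\le1/4$, Lemma 4 bounds the distance by $2^{-D}$. There are at most $n$ nonempty batches, so together they contribute at most $1/4$.

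The total distance is at most $1/2$. Hence every learner errs at each coordinate with probability at least $1/4$. By (7), the Bayes risk is at least $3\delta z\gamma/64\ge c\,\varepsilon(\alpha)/\log^2n$. ∎

### C.2 Proof of Theorem 3(a)

Use the context distribution and the action from the definition of orthogonality, and write $h_i=h_{\pi_i}$. Under the null instance, $\phi=0$ everywhere.

Fix $j$, and let $J$ be the $j$ sources with the smallest expected sample counts under the null. Then $\mathbb E_0N_J\le jn/k$. Set
$$T=\frac{8jn}k,\qquad\delta=\min\Big\{1,\sqrt{\frac{0.01\log M}{\eta T}}\Big\}.$$
In alternative $i$, let $\phi(x)=\delta h_i(x)$ in the sources of $J$, and $\phi=0$ elsewhere. Then $\pi_i$ is optimal in every source. By symmetry of $\Lambda$,
$$\mathcal E_\Lambda(\hat\pi)=\frac{G_j\delta}4\big(1-\langle h_i,h_{\hat\pi}\rangle\big).$$
For a randomized policy, $h_{\hat\pi}(x)\in[-1,1]$ denotes the expected sign, and the same formula holds.

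By Bessel's inequality, at most one index $i$ satisfies $\langle h_i,h_{\hat\pi}\rangle>3/4$. Call it $\hat\imath$, and set $\hat\imath=0$ if there is none. Under alternative $i$, the excess regret is at least $G_j\delta/16$ unless $\hat\imath=i$.

One tape entry has likelihood ratio $1+\delta h_i(X)\mathbf 1\{A=a\}(2Y-1)$. So Lemma 5 applies with $\kappa=\eta\delta^2$, and Lemma 6 gives
$$\frac1M\sum_i\mathbb P_i(N_J>T)\le\frac18+\frac1{20}.$$
The events $E_i=\{N_J\le T,\ \hat\imath=i\}$ are disjoint, and they depend on the tape only through its first $\lfloor T\rfloor$ entries. Two applications of Cauchy–Schwarz give
$$\frac1M\sum_i\mathbb P_i(E_i)\le\frac1M\sum_i\sqrt{M^{0.01}\,\mathbb P_0(E_i)}\le M^{-0.495}\le0.71.$$
Hence some alternative has $\mathbb P_i(\hat\imath\ne i)\ge0.1$. Its expected excess regret is at least $G_j\delta/160$. Maximizing over $j$ completes the proof. ∎

### C.3 Proof of Theorem 3(b)

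**Construction.** Divide the sources into $g=\lfloor k/j\rfloor\ge\max\{2,1/(2\alpha)\}$ groups of at least $j$ sources each. Sources in the same group are identical. Each group supports a valid mixture, and regret is convex in $\lambda$. So $R_{\Lambda_\alpha}$ equals the largest regret in any group. Divide the groups into two *sides* of at least $g/3$ groups each.

Take $v$ contexts as in Definition 2. One of them, $x_0$, has probability $1/2$. The other $q=v-1$ have probability $1/(2q)$ each. Apply Lemma 3 with $D=\lceil\log v\rceil$, and set
$$T=120\alpha n,\qquad\delta=\min\Big\{1,\sqrt{\frac q{400\eta T}}\Big\}.$$
At $x_0$, let $\phi=\delta z$ on one side and $\phi=-\delta z$ on the other. Every deterministic policy errs at $x_0$ for one side, at a cost of $\delta z/4$. We say that it *disfavors* that side.

Under the null prior, each group has $\phi(x)=\delta\xi_x$ at every $x\ne x_0$. The $\xi_x$ are drawn from $\nu_0$, independently across groups and contexts.

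Choose a side that $\hat\pi$ disfavors with null probability at least $1/2$. On that side, choose a group $J$ with $\mathbb E_0N_J\le3n/g\le T/20$. The alternative prior uses $\nu_1$ in place of $\nu_0$ in group $J$ and is otherwise the same.

**Regret.** Work under the alternative. Consider the policy in $\Pi$ that favors the side of $J$ and selects $a_0(x)$ at every $x\ne x_0$. Its regret is at most $\delta z/4$ in every group. Every policy has worst-case regret at least $\delta z/4$, so this is the minimax value.

Let $E$ be the event that $\hat\pi$ disfavors the side of $J$. In group $J$ we have $|\xi_x|\ge z$. Therefore
$$\mathcal E_{\Lambda_\alpha}(\hat\pi)\ge\frac{\delta z}{4q}\sum_{x\ne x_0}\mathbf 1\{E,\ h_{\hat\pi}(x)\ne\operatorname{sign}\xi_x\}. \tag{8}$$

**Information.** Fix $x\ne x_0$, and condition the alternative on any value of $\xi_x$ in group $J$. Compare the first $\lfloor T\rfloor$ tape entries with those under the null prior.

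Given the contexts and actions, rewards at different contexts are independent. Lemma 4 applies at each context with $a=\eta T\delta^2/(2q)\le1/800$. At $x$, with no matched moments, it gives distance at most $1/20$. The other contexts together contribute at most $q\sqrt{2a^{D+1}}\le1/20$. By Lemma 6, the conditional law of $\hat\pi$ is within $3/20$ of its null law.

Each sign of $\xi_x$ has probability at least $1/15$. The expectation of each indicator in (8) is therefore at least
$$\frac1{15}\sum_{u=\pm1}\Big(\mathbb P_0(E,\ h_{\hat\pi}(x)=u)-\frac3{20}\Big)_+\ge\frac1{15}\Big(\frac12-\frac3{10}\Big)=\frac1{75}.$$
So the Bayes risk is at least $\delta z/300\ge c\,\rho_n(\Lambda_\alpha,v)/\log^2v$. ∎

### C.4 Proof of Theorem 4

Index the sources by $s\in\{\pm1\}^b$, and let $M=2^{v-b}$. The context space consists of $b$ points $u_1,\dots,u_b$ together with the cube $\{\pm1\}^M$. A member of $\Pi$ assigns arbitrary labels to the $b$ points and follows one coordinate on the cube. Thus $|\Pi|=2^v$, and the VC dimension is at most $v$.

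Under the null, source $s$ produces, with probability $1/2$, a uniformly chosen point $u_t$ with label $-s_t$. Otherwise it produces a uniform point of the cube with a fair label.

Let $\hat s=(\hat\pi(u_t))_{t\le b}$. By averaging, some source $s^*$ satisfies
$$\mathbb P_0(\hat s=s^*)+\frac{\mathbb E_0N_{\{s^*\}}}n\le\frac2k.$$
Set $T=16n/k$ and $\delta=\min\{1/b,\sqrt{0.02\log M/T}\}$. Alternative $i$ changes only source $s^*$, where the label of a cube point $x$ now equals $x_i$ with probability $(1+\delta)/2$.

Under alternative $i$, consider the member of $\Pi$ that labels the $b$ points by $s^*$ and follows coordinate $i$. Its accuracy is $1/4+\delta/4$ in source $s^*$. In every other source its accuracy is at least $1/4+1/(2b)\ge1/4+\delta/4$.

On the other hand, any deterministic classifier with $\hat s\ne s^*$ has accuracy exactly $1/4$ in source $\hat s$. Its shortfall is then at least $\delta/4$.

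Lemma 5 applies with $\kappa=\delta^2/2$. By Lemma 6, the average probability of $\hat s=s^*$ under the alternatives is at most $2/k+1/8+1/20<1/2$. So under some alternative, the shortfall is at least $\delta/4$ with probability at least $1/2$. Since $\log M\ge(v/2)\log2$, the theorem follows. ∎

## D ADDITIONAL DISCUSSION

### D.1 Limitations & Future Work

Our upper and lower bounds differ by logarithmic factors, and we have not determined the exact powers. Theorem 2 concerns capped weights over many sources. For other symmetric sets, such as the single uniform mixture, unequal sizes may be unnecessary.

The upper bound assumes that $\Lambda$ is symmetric and that batch sizes are unrelated to the sources that supply them. It also uses known logging policies, whereas Carranza and Athey (2025) allow them to be estimated within each source. Most batches in the Zipf design are too small for such estimation, so an extension would need a nuisance model shared across sources.

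Finally, Algorithm 1 searches over pairs of the at most $(nd^2)^v$ action vectors realized on the sample. It needs no cover of $\Lambda$ for capped weights, but we do not reduce it to a policy optimization oracle. We leave open which symmetric sets admit such a reduction at the optimal rate.
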